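# Machines for Memory: A Lower Bound and a Randomized Algorithm for Approximate Frequent Itemsets Mining in MapReduce

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A random sample of $O(d/\varepsilon^2)$ transactions, or $O(d^2/\varepsilon^2)$ bits, suffices to $\varepsilon$-approximate the frequent itemsets of a dataset on $d$ items. The PARMA algorithm mines many samples in parallel, but on dense datasets each sample is still of this order. We ask how much memory any algorithm can save by using more machines. We allow any number of rounds, and assume only that the output is written by $P$ reducers, each from a state of $B$ bits. Fix the frequency threshold and the error probability, let $\varepsilon$ lie between an inverse polynomial in $d$ and a small constant, and let $d^2\le P\le 2^{d^{0.99}}$. We prove that the optimal memory is

$$B=\Theta\left(\frac{d^2}{\varepsilon^2}\cdot\frac{\log\log P}{\log P}\right).$$

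In this range, polynomially many reducers save a factor $\Theta(\log d/\log\log d)$, and a polynomial saving takes $2^{d^{\Omega(1)}}$ reducers. The lower bound holds even if no frequencies are reported. The matching algorithm reports frequencies and confidence intervals. Both bounds extend to itemsets of length at most $k$ when $\log P$ is at most a small constant times $k$.

**Categories and Subject Descriptors:** H.2.8 [**Database Management**]: Database Applications—*data mining*

**General Terms:** Algorithms, Theory

**Keywords:** MapReduce, Frequent Itemsets, Lower Bounds, Sampling

## 1. INTRODUCTION

Sampling makes the cost of mining frequent itemsets independent of the number of transactions, but an accurate sample may not fit in one machine. Riondato, DeBrabant, Fonseca, and Upfal designed PARMA [15] for this situation. They describe a trade-off among the accuracy $\varepsilon$, the error probability $\delta$, the number of processors, and the number $m$ of transactions that a processor can store.

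In their analysis, additional machines compensate only for the dependence on $\delta$. Constraint (3) of [15] forces $m>2d/\varepsilon^2$ however many machines there are. Here $d$ is the d-index of the dataset, which is at most the number of items and is comparable to it on dense data. The constraint leaves open whether a different algorithm could work with much smaller machines. Such an algorithm could divide the itemsets among the machines in a data-dependent way, compress the transactions, and use many rounds.

We bound what all of these together can achieve. Let $d$ now be the number of items, let $k$ be the maximum length of the itemsets of interest, and put

$$v=k\log(2d/k).$$

One sample of $O(v/\varepsilon^2)$ transactions solves the problem in $O(vd/\varepsilon^2)$ bits. The unrestricted problem has $k=v=d$. Over a wide range of parameters, we show that $P$ reducers lower this memory by a factor $\Theta(\log P/\log\log P)$.

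In this paper:

1. We prove that $B=\Omega\big(\frac{vd}{\varepsilon^2}\cdot\frac{\log\log P}{\log P}\big)$ for every fixed threshold and every fixed $\alpha\in(0,1]$, provided that $P\ge4$, $\varepsilon\le c$, and $\log P\le c\min\{k,\varepsilon^\alpha d\}$ for a small constant $c$ (Theorem 1). For $k=d$ the bound transfers to association rules, and to top-$K$ itemsets with exponentially large $K$.
2. We give an algorithm that matches this bound, for fixed $\delta$, whenever in addition $P\ge v^2$ (Theorem 2 and Corollary 2).

These are worst-case bounds on memory. We do not optimize constants or local running time.

## 2. PREVIOUS WORK

PARMA builds on the sample size bound of Riondato and Upfal [16]. Another approach, taken by PFP [11], gives each reducer a part of the search space and the data needed for that part. Our lower bound covers every such division.

The closest lower bounds concern a single summary of the dataset. Liberty, Mitzenmacher, Thaler, and Ullman [12] show that estimating the frequencies of all $k$-itemsets, for $3\le k\le d/2$, takes $\Omega(kd\log(d/k)/\varepsilon^2)$ bits when $\varepsilon>1/\sqrt d$. For smaller inverse polynomial $\varepsilon$ and large enough $k$, they lose an iterated logarithm. Price [14] gives a tight bound for identifying frequent pairs. Chierichetti et al. [6] prove the $\Omega(d^2)$ bound for constant $\varepsilon$ by a packing argument. Applying a single-summary bound to the concatenation of $P$ states loses a factor $P$, and so gives nothing once $P\ge d^2/\varepsilon^2$. Our bound loses only $\log P/\log\log P$.

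Our construction borrows from [12] the idea of using some items to select parts of the dataset. Hadamard queries and products of attributes come from reconstruction attacks in data privacy [8, 10]. The new difficulty is that a reducer answers only a $1/P$ fraction of the queries, and this fraction may be chosen after seeing the data.

Afrati et al. [1] and Beame, Koutris, and Suciu [4] prove MapReduce lower bounds by limiting how much of the output one reducer can produce. We follow this principle. Their joins and subgraph problems admit savings polynomial in the number of reducers. The asymmetric communication bounds for set disjointness [13] are related to our question for a single transaction, but do not supply the factor $v/\varepsilon^2$.

Our algorithm shrinks the alphabet by intersecting random transactions. This idea comes from disjointness protocols [3], and related ideas appear in data structures for subset queries [2, 5]. In particular, Andoni, Jiang, and Weinstein [2] combine it with subsampling of coordinates to certify that a containment fails. We also use the multilevel Monte Carlo principle [9] of spending fewer samples on more expensive corrections.

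## 3. DEFINITIONS

A *dataset* $\mathcal D$ is a multiset of *transactions*, each a subset of an alphabet $\mathcal I$ of $d$ *items*. The *support* of an *itemset* $A\subseteq\mathcal I$ is the number of transactions containing $A$. Its *frequency* $f_{\mathcal D}(A)$ is the support divided by $|\mathcal D|$. We write $\log$ for $\log_2$. For $1\le k\le d$ there are at most $(ed/k)^k\le e^v$ itemsets of length at most $k$.

*Definition 1.* A *weak $\varepsilon$-approximation* at threshold $\theta$ is a family of itemsets of length at most $k$ that includes all those with frequency at least $\theta$, and none with frequency below $\theta-\varepsilon$. It is an *$\varepsilon$-approximation* if each listing of an itemset $A$ comes with an estimate within $\varepsilon$ of $f_{\mathcal D}(A)$, and with an interval of length at most $2\varepsilon$ containing both numbers.

For $k=d$ the second notion is that of [15]. An itemset may be listed more than once.

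We use the following standard inequalities [7].

- **(C1)** If each of $m$ independent variables affects a function by at most 1, the function exceeds its mean by $x$ with probability at most $e^{-2x^2/m}$. The same holds for the lower tail.
- **(C2)** If exchanging one element of a uniformly random $t$-subset affects a function by at most $\Delta$, the function exceeds its mean by $x$ with probability at most $e^{-x^2/(2t\Delta^2)}$. This is Azuma's inequality, with the elements exposed one at a time.
- **(C3)** A sum of independent 0/1 variables with mean at most $m$ reaches $x>m$ with probability at most $(em/x)^x$.
- **(C4)** The average of $n$ i.i.d. 0/1 variables with mean at most $m$ deviates from its mean by $x\le m$ with probability at most $2e^{-nx^2/(3m)}$.

### 3.1 MapReduce

*Definition 2.* A *$(P,B)$-scheme* consists of $P$ encoders and $P$ decoders, which share a random string independent of the data. Encoder $j$ maps the whole dataset to a *state* of $B$ bits. Decoder $j$ maps this state to a collection of itemsets, possibly with estimates and intervals. The output is the union of the $P$ collections. All maps are arbitrary and may depend on $d,k,\theta,\varepsilon,\delta$.

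Consider a MapReduce algorithm in which at most $P$ reducer invocations write final output, each after reading its input into $B$ bits of memory. This is a $(P,B)$-scheme. The state is the content of the reducer's memory, key included, and all earlier computation is absorbed in the encoder. Thus $p$ processors that each load their memory once per round, for $R$ rounds, give $P\le pR$. A reducer that alternates between reading and writing counts once per alternation. Written output is not charged to memory.

Some upper limit on $P$ is needed for a lower bound. With one reducer per itemset, as in the aggregation stage of PARMA, a state need only hold one itemset and its estimate. That design can use $2^{\Omega(d)}$ reducers.

## 4. LOWER BOUND

In this section we prove the following result.

**THEOREM 1.** *For every $\theta\in(0,1)$ and $\alpha\in(0,1]$ there is $c>0$ with the following property. Let $1\le k\le d$, $0<\varepsilon\le c$, $P\ge4$, and $\log P\le c\min\{k,\varepsilon^\alpha d\}$. If a $(P,B)$-scheme outputs a weak $\varepsilon$-approximation with probability at least $1/2$ on every dataset with $d$ items, then*

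$$B\ge c\cdot\frac{vd}{\varepsilon^2}\cdot\frac{\log\log P}{\log P}.$$

### 4.1 Design

**Approach.** We hide $\Theta(v/\varepsilon^2)$ random sets in the dataset, each consisting of $\Theta(d/t)$ missing items, where $t=\Theta(\log P)$. Each set carries $\Theta((d/t)\log t)$ bits. We then define a family of queries such that every query forces some itemset into the output. One reducer must therefore serve a $1/P$ fraction of the queries.

A query is made of $t$ nearly independent parts. This lets us show that a large constant number of dissimilar datasets have a common valid answer on only a $2^{-\Omega(t)}$ fraction of the queries. The state of the reducer must then nearly identify the dataset.

**Parameters.** Let $\eta=10^{-8}$ and $M=1/\eta$. Let $t=\lceil C_1\log P\rceil$, where the absolute constant $C_1$ is so large that, for all $P\ge4$,

$$t\ge(e/\eta)^2\qquad\text{and}\qquad M^2e^{-\eta^2t/8192}+e^{-t/20}<1/P.\tag{1}$$

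Put $h=\lceil2/\alpha\rceil$, $\theta_0=\min\{\theta,1-\theta\}$, and $c_0=\theta_0/(50\cdot2^{h+2})$. We take $c\le c_0$. Let $q\ge1$ be the largest power of two with $q^h\le(c_0/\varepsilon)^2$. Define

$$y=\Big\lfloor\frac{k}{8t}\Big\rfloor,\qquad w=\Big\lfloor\log\frac{2d}{k}\Big\rfloor,\qquad b=\Big\lfloor\frac{d}{2(h+2)t}\Big\rfloor,$$

$$\beta=yw,\qquad G=t\beta,\qquad r=q^h,\qquad n=Gr,\qquad\Gamma=G\sqrt r.$$

Taking $c$ small makes $k/t$ and $\varepsilon^\alpha d/t$ as large as we wish. Since $q\le\varepsilon^{-\alpha}$, we obtain

$$q\le b,\qquad G\ge\frac v{32},\qquad b\ge\frac d{4(h+2)t},\qquad r\ge2^{-h}\Big(\frac{c_0}\varepsilon\Big)^2.\tag{2}$$

Also, $\beta\ge\frac{k}{32t}\log\frac{2d}k$ and $\log(2b)\le(1+\log\frac kt)\log\frac{2d}k$. So we may assume

$$\beta\ge C_2\log(2b)\tag{3}$$

for a constant $C_2=C_2(h)$ as large as the proofs require. In particular, $\Gamma\ge200$.

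### 4.2 Description

**Groups and items.** There are $G$ *groups*, divided into $t$ *classes* of $\beta$ groups. Each class is divided into $y$ *batches* of $w$ groups. A *cell* is a pair $\omega=(g,i)$ of a group $g$ and a vector $i\in[q]^h$, so there are $n$ cells. We use three kinds of items:

- a *selector* $(E,p)$ for each batch $E$ and each $p\in\{\pm1\}^E$;
- a *Hadamard item* $(j,l,u)$ for each $j\in[t]$, $l\in[h]$, and $u\in[q]$;
- a set $V$ of $2tb$ *payload items*.

Their number is at most $ty2^w+(h+2)tb\le3d/4$. The remaining items play no role.

**Transactions.** An *instance* $X$ assigns two $b$-subsets $Z_{\omega,+1},Z_{\omega,-1}$ of $V$ to each cell $\omega$. Let $H$ be a $q\times q$ Hadamard matrix. For each cell $\omega=(g,i)$ with $g$ in class $j$, and each $(s_0,\dots,s_h)\in\{\pm1\}^{h+1}$, create one transaction. It contains every item except:

- the selectors $(E,p)$ with $g\in E$ and $p_g\ne s_0$;
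- the Hadamard items $(j,l,u)$ of its own class with $H(u,i_l)\ne s_l$;
- the payload items in $Z_{\omega,\,s_0s_1\cdots s_h}$.

These $2^{h+1}n$ transactions form the *core*.

**Queries.** A *query* is a pair $(U,T)$, where $U=(u_1,\dots,u_t)$ with $u_j\in[q]^h$, and $T$ is a $t$-subset of $V$. For $\sigma\in\{\pm1\}^G$, let $A(U,T,\sigma)$ consist of $T$, the items $(j,l,u_{j,l})$, and the selectors $(E,\sigma|_E)$. Its length is $t+th+ty\le k$.

Let $x_{\omega,\pm1}$ be the indicator of $Z_{\omega,\pm1}\cap T=\emptyset$. Define

$$z_\omega=x_{\omega,+1}-x_{\omega,-1},\qquad S=\sum_\omega(x_{\omega,+1}+x_{\omega,-1}).$$

For a group $g$ in class $j$, define

$$W_g=\sum_{i}\chi_{u_j}(i)\,z_{(g,i)},\qquad\text{where }\chi_{u_j}(i)=\prod_{l=1}^hH(u_{j,l},i_l).$$

In each cell, exactly one transaction contains the selectors and Hadamard items of $A(U,T,\sigma)$. It has $s_0=\sigma_g$ and $s_l=H(u_{j,l},i_l)$, so its sign product is $\sigma_g\chi_{u_j}(i)$. The support of $A(U,T,\sigma)$ in the core is therefore

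$$\frac S2+\frac12\sum_g\sigma_gW_g.\tag{4}$$

**Padding.** Let $\mu$ be the probability that a random $b$-subset of $V$ avoids a given $t$-subset. A union bound gives $\mu\ge1/2$, and $\mu\le(1-\frac1{2b})^b<0.61$. Put

$$s^*=\lfloor\mu n+0.14\,\Gamma\rfloor\le n,\qquad N=\lceil(2^{h+1}n+1)/\theta_0\rceil.$$

The dataset $\mathcal D_X$ consists of the core, $\lceil\theta N\rceil-s^*$ copies of $\mathcal I$, and enough empty transactions to reach size $N$. Both numbers are nonnegative by the choice of $N$.

A nonempty itemset has frequency at least $\theta$ exactly when its support in the core is at least $s^*$. Since $N\le2^{h+2}n/\theta_0$ and $\varepsilon\sqrt r\le c_0$, we have

$$\varepsilon N\le0.02\,\Gamma.\tag{5}$$

### 4.3 Analysis

A payload item is *heavy* if it lies in more than $4\beta r$ of the $2n$ sets of $X$. A cell is *dirty* if one of its two sets contains a heavy item. We call $X$ *typical* if:

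1. $|S-2\mu n|\le0.02\,\Gamma$ for every query;
2. $\sum_g|W_g|\ge0.3\,\Gamma$ for every query;
3. for every query and every set of at most $t/20$ classes, the sum of $|W_g|$ over their groups is at most $0.1\,\Gamma$;
4. at most $\eta n$ cells are dirty.

**LEMMA 1.** *A uniformly random instance is typical with probability at least $1/2$.*

PROOF. Fix a query. The $2n$ variables $x_{\omega,\pm1}$ are independent with mean $\mu$. Hence $W_g$ is a sum of $r$ independent symmetric variables with values in $\{-1,0,1\}$ and variance $\gamma=2\mu(1-\mu)\ge1/3$. Thus $\mathbb EW_g^2=r\gamma$ and

$$\mathbb EW_g^4=r\gamma+3r(r-1)\gamma^2\le3r^2\gamma^2.$$

Hölder's inequality gives

$$\frac{\sqrt r}3\le\frac{(\mathbb EW_g^2)^{3/2}}{(\mathbb EW_g^4)^{1/2}}\le\mathbb E|W_g|\le\sqrt r.$$

For a fixed query and set of classes, a violation of Property 1, 2, or 3 therefore requires a deviation of at least $0.02\,\Gamma$ from the mean. Each $x_{\omega,\pm1}$ affects each of the three sums by at most 1. By (C1) and $\Gamma^2=Gn$, the total probability is at most $4e^{-G/2500}$.

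There are at most $b^{ht}(2eb)^t2^t\le(2b)^{(h+4)t}$ choices of a query and a set of classes. By (3) and $G=t\beta$, Properties 1–3 fail with probability at most $1/4$.

A payload item lies in each set with probability $1/(2t)$, so it lies in $\beta r$ sets on average. Given that it lies in a particular set, (C3) shows that it is heavy with probability at most $(e/4)^{4\beta r}\le e^{-\beta}$. The expected number of dirty cells is at most $2nbe^{-\beta}\le\eta n/4$, by (3). By Markov's inequality, Property 4 fails with probability at most $1/4$. □

**LEMMA 2.** *Let $X$ be typical and let $(U,T)$ be a query.*

*(a) Some itemset $A(U,T,\sigma)$ has frequency at least $\theta$ in $\mathcal D_X$.*

*(b) If $A(U,T,\sigma)$ has frequency at least $\theta-\varepsilon$ in $\mathcal D_X$, then $\sum_g\sigma_gW_g\ge0.2\,\Gamma$.*

PROOF. For (a), choose $\sigma$ with $\sigma_gW_g=|W_g|$. By (4) and Properties 1 and 2, the support in the core is at least $\mu n-0.01\,\Gamma+0.15\,\Gamma\ge s^*$.

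For (b), the support in the core is at least $s^*-1-\varepsilon N$. By (5) and $\Gamma\ge200$, this is at least $\mu n+0.11\,\Gamma$. Now apply (4) and Property 1. □

The *overlap* of two instances $X,X'$ is $\sum_{\omega,s}|Z_{\omega,s}\cap Z'_{\omega,s}|$.

**LEMMA 3.** *There is a family $\mathcal X$ of at least $\frac12t^{\eta nb/2}$ typical instances with pairwise overlaps below $\eta nb$.*

PROOF. Fix $X'$ and let $X$ be uniformly random. The instance $X'$ has $2nb$ incidences between a set and an item. Any given $m$ of them all occur in $X$ with probability at most $(2t)^{-m}$. With $m=\lceil\eta nb\rceil$, the overlap reaches $\eta nb$ with probability at most

$$\binom{2nb}{m}(2t)^{-m}\le\Big(\frac e{\eta t}\Big)^m\le t^{-\eta nb/2},$$

by (1). Take a maximal family $\mathcal X$ of typical instances with pairwise overlaps below $\eta nb$. Every typical instance has overlap at least $\eta nb$ with some member. Lemma 1 then gives $|\mathcal X|\,t^{-\eta nb/2}\ge1/2$. □

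A query $(U,T)$ is *shared* by several instances if a single itemset $A(U,T,\sigma)$ has frequency at least $\theta-\varepsilon$ in all of their datasets. The next lemma is the main step.

**LEMMA 4.** *Any $M$ distinct members of $\mathcal X$ share less than a $1/P$ fraction of the queries.*

PROOF. Draw $(U,T)$ uniformly. Let $\bar z$ and $\bar W_g$ be the averages of $z$ and $W_g$ over the $M$ instances. We first show that $\bar z$ is short for almost all $T$. We then show that, when $\bar z$ is short, almost no $U$ gives a shared query.

*The choice of $T$.* Fix two of the instances, $X$ and $X'$. Let $\Psi(T)$ be the sum of $z_\omega z'_\omega$ over the cells that are dirty in neither.

Let $\varphi(o)$ be the probability that $T$ avoids two given $b$-sets with $o$ common items. Their union has $2b-o$ items, and each item is in $T$ with probability $1/(2b)$. So $0\le\varphi(o)-\varphi(0)\le o/(2b)$. Expanding $z_\omega z'_\omega$ into four terms gives

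$$\mathbb E[z_\omega z'_\omega]\le\frac{|Z_{\omega,+1}\cap Z'_{\omega,+1}|+|Z_{\omega,-1}\cap Z'_{\omega,-1}|}{2b}.$$

The bound on the overlap yields $\mathbb E\Psi\le\eta n/2$.

Exchange one item of $T$ for another. A term of $\Psi$ changes only if one of the two items lies in a set of that cell in $X$ or in $X'$. Since dirty cells are excluded, at most $16\beta r$ terms change, each by at most 2. We can thus apply (C2) with $\Delta=32n/t$, and obtain

$$\Pr(\Psi>\eta n)\le e^{-\eta^2t/8192}.$$

The excluded cells contribute at most $2\eta n$ to $\langle z,z'\rangle$. Except with probability $M^2e^{-\eta^2t/8192}$, all pairs of distinct instances therefore have $\langle z,z'\rangle\le3\eta n$. In that case

$$\|\bar z\|_2^2\le n/M+3\eta n=4\eta n.\tag{6}$$

*The choice of $U$.* Fix a set $T$ satisfying (6). Let $Y_j$ be the sum of $|\bar W_g|$ over class $j$. It depends only on $u_j$, so $Y_1,\dots,Y_t$ are independent.

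The orthogonality of $H$ gives $\mathbb E\bar W_g^2=\sum_i\bar z_{(g,i)}^2$. By the Cauchy–Schwarz inequality,

$$\sum_j\mathbb EY_j\le\sqrt G\,\|\bar z\|_2\le2\sqrt\eta\,\Gamma.$$

Call class $j$ *large* if $Y_j>\Gamma/(20t)$. By Markov's inequality, the expected number of large classes is at most $40\sqrt\eta\,t=0.004\,t$. By (C3), more than $t/20$ classes are large with probability at most $(0.08e)^{t/20}\le e^{-t/20}$.

Suppose that at most $t/20$ classes are large. By Property 3 and the triangle inequality, they contribute at most $0.1\,\Gamma$ to $\sum_jY_j$. The other classes contribute at most $0.05\,\Gamma$. For a shared query, however, Lemma 2(b) gives

$$\sum_jY_j\ge\sum_g\sigma_g\bar W_g\ge0.2\,\Gamma.$$

So the query is not shared. The two exceptional probabilities sum to less than $1/P$, by (1). □

PROOF OF THEOREM 1. By averaging, we can fix the random string so that the scheme is correct on $\mathcal D_X$ for at least half of the instances $X\in\mathcal X$.

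Consider such an $X$. By Lemma 2(a), for every query $(U,T)$ the output contains some $A(U,T,\sigma)$. Hence some decoder outputs such an itemset for at least a $1/P$ fraction of the queries. Label $X$ with the index of this decoder and its state.

If $M$ instances had the same label, that decoder would output the same itemsets on all of them. By correctness, these itemsets would have frequency at least $\theta-\varepsilon$ in all $M$ datasets. This contradicts Lemma 4. Therefore $|\mathcal X|/2\le MP2^B$, and Lemma 3 gives

$$B\ge\frac\eta2nb\log t-\log(4MP)\ge\frac\eta4Grb\log t.$$

The last inequality holds because $nb\ge\beta t\ge C_2\log P$ and $C_2$ is large. The theorem follows from (2) and $t=\Theta(\log P)$. □

### 4.4 Top-K Frequent Itemsets And Association Rules

Only membership conditions from [15] are needed here. For top-$K$ mining, they are those of a weak approximation at the frequency of the $K$-th most frequent itemset. For association rules, the output must contain all rules with frequency at least $\theta$ and confidence at least $\gamma$, and no rule with frequency below $\theta-\varepsilon$. The rule $A\Rightarrow A'$ has frequency $f_{\mathcal D}(A\cup A')$ and confidence $f_{\mathcal D}(A\cup A')/f_{\mathcal D}(A)$.

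**COROLLARY 1.** *Under the hypotheses of Theorem 1 with $k=d$, the same bound holds for $\varepsilon$-approximating the association rules on $d+1$ items, for any $\gamma\le1$. It also holds for $\varepsilon$-approximating the top-$K$ itemsets on $2d+1$ items, for $K=2^d+1$.*

PROOF. For rules, add a new item $a$ to every transaction. If $f_{\mathcal D}(A)>0$, the rule $A\Rightarrow\{a\}$ has confidence 1 and frequency $f_{\mathcal D}(A)$. The antecedents of the reported rules of this form, with the empty itemset, give a weak approximation for $\mathcal D$.

For top-$K$, add $d+1$ new items to the same $\lceil\theta|\mathcal D|\rceil$ transactions, and let $\theta'\ge\theta$ be their frequency. At most $2^d<K$ itemsets have frequency above $\theta'$. At least $2^{d+1}-1\ge K$ have frequency $\theta'$. So the $K$-th frequency is $\theta'$. No frequency lies in $[\theta,\theta')$, so the reported itemsets on the old items give a weak approximation for $\mathcal D$.

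In both cases each decoder can convert its own output. □

## 5. ALGORITHM

We now show that the saving allowed by Theorem 1 can be achieved. The auxiliary symbols of Section 4 are no longer in use.

**THEOREM 2.** *Let $\theta,\varepsilon,\delta\in(0,1)$, and let $2\le t\le k\le d$ be integers. There is a $(P,B)$-scheme that outputs an $\varepsilon$-approximation with probability at least $1-\delta$, where*

$$P=\big\lceil2^{21t}(v+\ln(2/\delta))\big\rceil,\qquad B=O\left(\frac{(v+\log(1/\delta))\,d}{\varepsilon^2}\cdot\frac{\log t}t\right).$$

*Each reducer makes one pass over $O((v+\log(1/\delta))/\varepsilon^2)$ random transactions, and its entire working memory is within this bound on $B$.*

### 5.1 Design

Each reducer sees a sample of the usual order of size, but stores only a short summary of each transaction. Different reducers summarize differently. A reducer reports an itemset only when its summaries certify an accurate estimate.

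**Digests.** Fix an order of the items and a *resolution* $s=2^h\le d$, where $h\ge0$ is an integer. Let $L=\lceil80d/s\rceil$. The *digest* of a transaction $\tau$ lists the first $L$ items missing from $\tau$, or all missing items if there are fewer than $L$. It *settles* an itemset $A$ in two cases:

- It contains an item of $A$. Then $A\not\subseteq\tau$.
- It contains no item of $A$, and either it has fewer than $L$ items or all of $A$ precedes its last item. Then $A\subseteq\tau$.

A digest takes $O((d/s)\log(2s))$ bits if we encode the gaps between its items. At resolution 1 it settles every itemset.

**Random orders.** A *probe* is a uniformly random transaction with probability $1/2$, and the whole alphabet otherwise. To draw a *random order of resolution $s=2^h$*, do the following independently for $\lambda=0,\dots,h+1$.

1. Form $V_\lambda$ by keeping each item independently with probability $p_\lambda=\min\{1,4^{\lambda-h}\}$.
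2. Let $C_\lambda$ be the intersection of $V_\lambda$ with $2^\lambda$ independent probes.

List the items of $C_0$ first, then the unlisted items of $C_1$, and so on. Finish with all remaining items. Break ties by item number.

### 5.2 Description

Let $J=\lceil\log(32/\varepsilon)\rceil$ and $\ell=v+\ln(P/\delta)$. For $1\le j\le J$, let $s_j$ be the largest power of two not exceeding $\max\{1,t/j^3\}$, and put

$$n_j=\lceil25000\,\ell\,j^5\,2^{-j}/\varepsilon^2\rceil.$$

The reducers run the following procedure independently.

**Stage 1: Sampling and Compression.** For each $j\le J$, draw a random order of resolution $s_j$. The corresponding digest of a transaction is its *$j$-th digest*. Then draw independent samples $\mathcal S_1,\dots,\mathcal S_J$ with replacement, where $|\mathcal S_j|=n_j$. For each transaction in $\mathcal S_j$, store only its first $j$ digests.

**Stage 2: Certification and Output.** For an itemset $A$, define two fractions of $\mathcal D$:

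- $u_j(A)$ is the fraction of transactions for which none of the first $j-1$ digests settles $A$;
- $\varphi_j(A)$ is the fraction that contain $A$ and for which the $j$-th digest is the first to settle $A$.

The stored data determine the corresponding fractions $\hat u_j(A)$ and $\hat\varphi_j(A)$ of $\mathcal S_j$. The reducer examines each itemset of length at most $k$. It *accepts* $A$ if $\hat u_j(A)\le4\cdot2^{-j}$ for all $j\le J$, and then computes

$$\tilde f(A)=\min\Big\{1,\sum_{j<J}\hat\varphi_j(A)\Big\}.$$

If $A$ is accepted and $\tilde f(A)\ge\theta-\varepsilon/2$, the reducer outputs $A$, the estimate $\tilde f(A)$, and the interval $[\tilde f(A)-\varepsilon/2,\tilde f(A)+\varepsilon/2]\cap[0,1]$.

This takes one MapReduce round when reducers read their values as a stream, probes first.

### 5.3 Analysis

**LEMMA 5.** *Let $A$ be an itemset and let $R$ consist of at least $\rho|\mathcal D|$ transactions of $\mathcal D$, where $0<\rho\le1$. With probability at least $(\rho/4)^{5s}$, a random order of resolution $s$ gives digests that settle $A$ for at least half of $R$.*

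PROOF. We analyze a process that knows $A$ and $R$, and then compare it with the true process.

*Blocks.* Order $A$ greedily as $a_1,a_2,\dots$, choosing $a_i$ to maximize the fraction $g_i$ of $R$ that contains $a_1,\dots,a_{i-1}$ but not $a_i$. The $g_i$ are nonincreasing and sum to at most 1, so $g_i\le1/i$. With $s=2^h$, define the possibly empty blocks

$$A_\lambda=\{a_i:2^\lambda\le i<2^{\lambda+1}\}\quad(\lambda<h),\qquad A_h=\{a_i:i\ge2^h\}.$$

For $0\le\lambda\le h+1$, let $Q_\lambda$ consist of the transactions of $R$ that contain all blocks before $\lambda$. These collections are nested, $Q_0=R$, and $Q_{h+1}$ consists of the transactions of $R$ containing $A$. Let $\gamma_\lambda(a)$ be the fraction of $R$ that lies in $Q_\lambda$ and misses $a$. The greedy choice gives

$$\gamma_\lambda(a)\le2^{-\lambda}\quad\text{for }a\in A_\lambda.\tag{7}$$

*The guided process.* Change the distribution of the order in two ways. A probe at level $\lambda$ now equals each transaction of $Q_\lambda$ with probability $1/(16|R|)$, and is the whole alphabet otherwise. For $\lambda\le h$, the set $V_\lambda$ is conditioned to contain $A_\lambda$.

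In this process $A\subseteq C_{h+1}$ always. By (7), each $a\in A_\lambda$ lies in $C_\lambda$ with probability at least $15/16$.

Draw $\tau$ uniformly from $R$, independently of the order. Let $\lambda^*$ be the largest $\lambda$ with $\tau\in Q_\lambda$, and put

$$Y=\sum_{\lambda\le\lambda^*}|C_\lambda\setminus(A\cup\tau)|.$$

Using $xe^{-mx}\le1/(em)$, we get

$$\mathbb EY=\sum_{\lambda=0}^{h+1}\sum_{a\notin A}p_\lambda\gamma_\lambda(a)\Big(1-\frac{\gamma_\lambda(a)}{16}\Big)^{2^\lambda}\le6d\sum_{\lambda=0}^{h+1}p_\lambda2^{-\lambda}\le\frac{15d}s.$$

Hence $\Pr(Y\ge L)\le3/16$.

If $\lambda^*=h+1$, at most $Y$ items missing from $\tau$ precede an item of $A$. So the digest settles $A$ whenever $Y<L$.

If $\lambda^*\le h$, then $\tau$ misses an item $a\in A_{\lambda^*}$, which we choose as a function of $\tau$ alone. Suppose $a\in C_{\lambda^*}$ and $Y<L$. The first item of $A\setminus\tau$ in the order is then preceded by at most $Y$ missing items. It therefore appears in the digest, which settles $A$.

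The expected unsettled fraction of $R$ is thus at most $3/16+1/16=1/4$. By Markov's inequality, the guided process settles at least half of $R$ with probability at least $1/2$.

*Comparison.* Every outcome of a guided probe has true probability at least $\rho/2$ times its guided probability. There are fewer than $4s$ probes. The event on which the sets $V_\lambda$ were conditioned has probability at least

$$\prod_{\lambda<h}4^{-(h-\lambda)2^\lambda}\ge4^{-2s}.$$

The true success probability is therefore at least $\frac12(\rho/2)^{4s}4^{-2s}\ge(\rho/4)^{5s}$. □

A reducer is *suited* to $A$ if $u_j(A)\le2\cdot2^{-j}$ for all $j\le J$. This depends only on its orders.

**LEMMA 6.** *With probability at least $1-\delta/2$, every itemset of length at most $k$ has a suited reducer.*

PROOF. Fix $A$ and a reducer. We have $u_1(A)=1$. Condition on the first $j-1$ orders, and suppose $u_j(A)\le2\cdot2^{-j}$. We need $u_{j+1}(A)\le2^{-j}$.

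This is certain if $u_j(A)\le2^{-j}$ or $s_j=1$. Otherwise $s_j\le t/j^3$, and we apply Lemma 5 to the unsettled transactions with $\rho=2^{-j}$. The step succeeds with probability at least $2^{-5t(j+2)/j^3}$.

Since $\sum_{j\ge1}5(j+2)/j^3<21$, the reducer is suited to $A$ with probability at least $2^{-21t}$. The probability that no reducer is suited to $A$ is at most $\exp(-2^{-21t}P)\le e^{-v}\delta/2$. A union bound over the itemsets completes the proof. □

**LEMMA 7.** *With probability at least $1-\delta/2$, every reducer accepts all itemsets of length at most $k$ to which it is suited, and $|\tilde f(A)-f_{\mathcal D}(A)|\le\varepsilon/2$ whenever a reducer accepts $A$.*

PROOF. Condition on all the orders. For each reducer, itemset, and $j\le J$, we require:

(a) if $u_j\le2\cdot2^{-j}$, then $\hat u_j\le4\cdot2^{-j}$;

(b) if $u_j>8\cdot2^{-j}$, then $\hat u_j>4\cdot2^{-j}$;

(c) if $u_j\le8\cdot2^{-j}$, then $|\hat\varphi_j-\varphi_j|\le\varepsilon/(8j^2)$.

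Note that $2^{-j}\ge\varepsilon/64$ and $\varphi_j\le u_j$. Apply (C4) with $(m,x)$ equal to $(2\cdot2^{-j},2\cdot2^{-j})$, to $(u_j,u_j/2)$, and to $(8\cdot2^{-j},\varepsilon/(8j^2))$, respectively. The exponent is at least $\frac23n_j2^{-j}$ in the first two cases, and is $n_j2^j\varepsilon^2/(1536j^4)$ in the third. Both quantities are at least $4\ell j$.

At most two of the three hypotheses hold at once. The total failure probability is therefore at most

$$Pe^v\sum_{j\ge1}4e^{-4\ell j}\le5\delta e^{-3\ell}\le\delta/2.$$

Assume that all the requirements hold. By (a), a reducer accepts the itemsets to which it is suited. By (b), an accepted itemset has $u_j\le8\cdot2^{-j}$ for all $j$, so (c) applies to it. Finally,

$$0\le f_{\mathcal D}(A)-\sum_{j<J}\varphi_j(A)\le u_J(A)\le\varepsilon/4.$$

The error of $\tilde f(A)$ is at most $\varepsilon/4+\sum_j\varepsilon/(8j^2)\le\varepsilon/2$. □

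PROOF OF THEOREM 2. Assume the events of Lemmas 6 and 7. Every frequent itemset of length at most $k$ is accepted by some reducer with an estimate of at least $\theta-\varepsilon/2$, so it is output. Every reported itemset has frequency at least $\theta-\varepsilon$, and has a valid estimate and interval.

It remains to bound the memory. Since $t/(2j^3)\le s_j\le t$, the first $j$ digests of a transaction take $O(j^4(d/t)\log t)$ bits. All samples together take

$$O\Big(\sum_jn_jj^4\,\frac{d\log t}t\Big)=O\Big(\frac{\ell d\log t}{\varepsilon^2t}\sum_jj^92^{-j}\Big)=O\Big(\frac{\ell d\log t}{\varepsilon^2t}\Big)$$

bits. The sets defining the orders take $O(Jd\log t)$ bits, which is within this bound because $\ell\ge v\ge t$. The current transaction, the current itemset, and the $2J$ counters also fit. A reducer reads $\sum_j(n_j+O(s_j))=O(\ell/\varepsilon^2)$ transactions. Finally, $\ell=O(v+\log(1/\delta))$ because $t\le v$. □

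**COROLLARY 2.** *Fix $\theta\in(0,1)$, $\alpha\in(0,1]$, and $\delta\in(0,1/2]$. Suppose that $d,k,\varepsilon,P$ satisfy the hypotheses of Theorem 1 and that $P\ge v^2$. The least $B$ for which a $(P,B)$-scheme outputs an $\varepsilon$-approximation with probability at least $1-\delta$ on every dataset is*

$$\Theta\left(\frac{vd}{\varepsilon^2}\cdot\frac{\log\log P}{\log P}\right).$$

*The same holds for weak $\varepsilon$-approximations.*

PROOF. Theorem 1 gives the lower bound. If $P$ exceeds a constant depending on $\delta$, apply Theorem 2 with $t=\lfloor(\log P)/50\rfloor$. It uses at most $\lceil P^{0.42}(\sqrt P+\ln(2/\delta))\rceil\le P$ reducers. For smaller $P$, one sample of $O(v/\varepsilon^2)$ transactions suffices, by (C4) and a union bound. □

To obtain the statement in the abstract, let $k=d$ and $\varepsilon\ge d^{-a}$ for a fixed $a\ge1$, and take $\alpha=1/(200a)$. Then $\varepsilon^\alpha d\ge d^{0.995}$, so for large $d$ the hypothesis on $P$ holds whenever $\log P\le d^{0.99}$.

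## 6. CONCLUSIONS

PARMA asks each machine to store order $d/\varepsilon^2$ transactions. In the range of Corollary 2, the memory this represents can be reduced by a factor $\Theta(\log P/\log\log P)$ when $P$ reducers write the output. Additional rounds, communication, or computation cannot reduce it further. A dataset on $d$ items has d-index at most $d$, so the lower bound also holds when $d$ is a bound on the parameter used in [15].

Two questions remain open here. Our constants depend on $\theta$, so we have not determined the trade-off for thresholds that tend to zero. Also, for $P<v^2$ the lower bound and a single sample differ by a factor of up to $O(\log v/\log\log v)$, and we have not determined the optimal memory throughout that range.
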